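# From Budget to Area: Sharp Differential Privacy Bounds on From-Scratch Attacks with Learned Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary who designs a model without seeing any data can still decode its private gradients with a generative prior obtained later. The existing analysis of "from-scratch" gradient inversion excludes this adversary. Entropy-based bounds include it, but they also allow the model itself to be tailored to the data.

We determine the reconstruction threshold of this adversary for every prior on unit-norm records, to first order in a large privacy budget. Plot a record's denoising error against the signal-to-noise ratio. The budget needed to reconstruct the record to error $\eta$ is the area under this curve, up to the point where the curve first reaches $\eta$. No differentially private mechanism does better if its designer knows the prior only up to a rotation and an arbitrarily small perturbation. A maxout unit with random weights attains the threshold, while the usual linear layer can miss it by an exponential factor in the error.

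We also find the exact worst-case value of tailoring. One data-independent architecture with budget $\rho$ and error $\eta'$ matches every tailored attack with budget $b\rho$ and error $\eta$ when $b+\eta/\eta'<1$. None does when $b+\eta/\eta'>1$.

## I. Introduction

A malicious model provider can arrange for a network's gradients to expose its inputs [2, 3]. Riess et al. [1] studied these Analytic Gradient Inversion Attacks (AGIAs) under Differential Privacy (DP). Their adversary chooses the architecture but knows nothing about the data. They derive the error distribution of an unbiased estimator applied to the gradient of a linear layer.

Diffusion priors make such attacks considerably stronger [4]. Riess et al. note that their bounds do not cover learned priors, and they leave this case open. They also ask how much auxiliary knowledge is worth, and call the gap between uninformed and informed attacks the "risk corridor".

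Adding a denoiser to the linear layer does not settle either question, because an adversary who expects to obtain a prior may choose a different architecture. One must optimize over all architectures that can be built from scratch, together with all decoders that use the prior.

We solve this optimization. In its simplest form, the answer for one step of DP-SGD with noise multiplier $\sigma$ is

$$
\text{optimal error}=\operatorname{mmse}(t^*),\qquad\text{where}\qquad \int_0^{t^*}\operatorname{mmse}(t)\,dt=\frac1{\sigma^2}. \tag{1}
$$

Here $\operatorname{mmse}(t)$ is the loss of an ideal diffusion model at signal-to-noise ratio $t$. The linear layer only reaches $t=1/\sigma^2$.

Our contributions are:

- A bound for every DP mechanism, decoder and prior. Records whose area exceeds the budget are almost never reconstructed (Theorem IV.1). This is the main result.
- A matching attack (Theorem IV.3). When the denoising curves concentrate, success obeys the zero–one law behind (1), and the attack runs in polynomial time given the denoiser (Theorem IV.5).
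- The exact width of the risk corridor between tailored and from-scratch architectures (Theorem IV.6).

Section II reviews earlier work and Section III defines the threat model. Section IV states the results, Section V works out examples, and Section VI discusses limitations. Proofs are in the Appendix.

## II. Background

### A. Related work

Balle et al. [5] introduced reconstruction robustness, and Hayes et al. [6] sharpened it for DP-SGD and tested it on candidate sets. Two recent papers bound the error of attacks that use a prior. Cairney-Leeming et al. [7] locate a transition, up to constants, where the budget is comparable to the dimension of a subspace containing the data. Bourne and Allison [8] give rate–distortion bounds and compare them with attacks on a linear layer. None of these bounds distinguishes a from-scratch architecture from a tailored one. Theorem IV.6 shows that the two thresholds differ.

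The area in (1) is twice a mutual information, by the I-MMSE relation [9]. Its per-record version is due to Verdú [10]. The same area is the rate of diffusion-based compression, for which Theis et al. [11] show that isotropic noise is generally suboptimal when the encoder knows the source. We prove that it is optimal when the encoder does not know the orientation of the source. Harbuzova et al. [12] study a complementary problem, in which the decoder does not know the distortion metric.

Our attack combines known coding ideas: simulating a channel with a random codebook [13, 14], decoding with side information [15], and unequal power allocation across one-hot sections [16]. Our bound uses an interpolation in the spirit of [17] and a covariance estimate from stochastic localization [18]. Its new ingredient is a monotonicity property of a least-squares regression. This property lets us compare an arbitrary channel with the Gaussian one, without assumptions on the structure of the prior.

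### B. Differential privacy and reconstruction robustness

Records lie on the unit sphere $\mathbb S\subset\mathbb R^N$, with $N\ge3$. We measure error by $|X-\hat X|^2=N\cdot\mathrm{MSE}$. Projecting onto the unit ball never increases this error, so we assume $|\hat X|\le1$.

**Definition II.1.** A mechanism $\mathcal M$, from $\mathbb S$ to a standard Borel space, has *budget* $(\varepsilon,\delta)$ if some probability measure $Q$ satisfies
$$\mathbb P(\mathcal M(x)\in E)\le e^\varepsilon Q(E)+\delta\qquad\text{for all }x\text{ and }E.$$

Every $(\varepsilon,\delta)$-DP algorithm has this property as a function of one record. Public randomness counts as part of the output.

With clipping norm and batch size one, a step of DP-SGD releases
$$\phi(x)+\sigma Z,\qquad |\phi(x)|\le1, \tag{2}$$
where $\phi(x)$ is the clipped gradient and $Z$ is standard Gaussian. Put $\rho=1/(2\sigma^2)$. The Gaussian tail bound shows that (2) has budget $(\rho+\rho^{3/4},e^{-\sqrt\rho/4})$, so $\varepsilon\sim\rho$ for large $\rho$.

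A mechanism is *$(\eta,\gamma)$-reconstruction robust* (ReRo) for a prior if no decoder achieves error at most $\eta$ with probability above $\gamma$ [5].

## III. Gradient Inversion with a Learned Prior

### A. The canonical example

In the attack of [1], the clipped gradient of a linear layer is the record itself. The adversary sees $X+\sigma Z$, and the unbiased estimate has expected error $N\sigma^2$. The attack of [4] applies a diffusion model to this observation.

### B. Threat model

Fix a prior $\pi$ on $\mathbb S$ and a tolerance $\omega>0$. The record is
$$X=OS',\qquad S\sim\pi,\quad S'\in\mathbb S,\quad |S'-S|\le\omega, \tag{3}$$
where $O$ is an orthogonal matrix.

*At design time*, the adversary chooses any measurable gradient map $\phi$ in (2), possibly at random and of any finite dimension. The choice may depend on $\pi$, but not on $O$ or on the perturbation. Every architecture that depends only on $N$ is allowed.

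*At decoding time*, the adversary knows $\phi$, $O$ and the law of $(S,S')$. The decoder therefore has a perfect prior.

The minimax success probability is
$$\gamma^*(\eta)=\sup_{\phi}\ \inf_{O,\ \mathrm{law}(S,S')}\ \sup_{\text{decoder}}\ \mathbb P\big(|X-\hat X|^2\le\eta\big).$$

### C. The attack as a denoising problem

For a probability measure $\pi$ on the unit ball, define
$$L_t(y)=\log\int e^{\langle y,s\rangle-t|s|^2/2}\,\pi(ds)-\frac t2,\qquad m_t(y)=\nabla L_t(y).$$
For $x\in\mathbb S$, let $Y_t=tx+B_t$, where $B$ is standard Brownian motion. Then $m_t(Y_t)$ is the output of the ideal denoiser for $\pi$ at signal-to-noise ratio $t$.

**Definition III.1.** The *denoising curve* of $x$ and its *area* are
$$e_x(t)=\mathbb E|x-m_t(Y_t)|^2,\qquad A_x(t)=\frac12\int_0^te_x(u)\,du .$$
For $\eta>0$, let $t_\eta(x)=\inf\{t\ge0:e_x(t)\le\eta\}$. The *reconstruction cost* of $x$ is
$$C_\eta(x)=A_x(t_\eta(x))\in[0,\infty].$$

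## IV. Bounding the Success of Attacks with Learned Priors

### A. A bound for every mechanism

The hard instances of (3) use a random rotation and a small dither. For independent standard Gaussian vectors $Z,Z'\in\mathbb R^N$, let
$$S'=\frac{S+wZ/|Z'|}{\big|S+wZ/|Z'|\big|}. \tag{4}$$
Then $|S'-S|\le2w|Z|/|Z'|$, which is at most $4w$ except with probability $O(1/N)$.

**Theorem IV.1.** For $\alpha,w\in(0,1)$ there is a constant $K=K(\alpha,w)$ with the following property. Let $N\ge3$, $\varepsilon\ge1$ and $\eta>0$. Let $\pi$ be any prior on $\mathbb S$, and let $\mathcal M$ be any mechanism with budget $(\varepsilon,\delta)$. Draw $S\sim\pi$, $S'$ from (4), and an independent Haar orthogonal matrix $O$. Then every estimate $\hat X$ computed from $\mathcal M(OS')$ and $O$ satisfies
$$\mathbb P\Big(|\hat X-OS|^2\le\eta\ \text{ and }\ C_{\eta+\alpha}(S)>(1+\alpha)\varepsilon\Big)\le\delta+K\big(\varepsilon^{-1/4}+N^{-1/2}\big).$$

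*Proof.* See Appendix B.

No relation between $N$ and $\varepsilon$ is required, and the mechanism need not be continuous.

### B. The optimal attack

A *maxout unit* with parameters $t,\lambda>0$ has $n=\lceil e^{t/2+2\lambda}\rceil$ frozen weight vectors $W_i\sim\mathcal N(0,t\,\mathrm{Id})$ and trainable standard Gumbel biases $b_i$, all independent. Its loss is
$$\max_{i\le n}\big(\langle W_i,x\rangle+b_i\big).$$
Its gradient is the one-hot vector of the winning index. Given the privatized gradient $G$, a decoder with prior $\pi$ selects
$$\hat I=\arg\max_i\big(L_t(W_i)+2\rho G_i\big).$$

**Proposition IV.2.** Let $\pi$ be a probability measure on the unit ball, and let $x\in\mathbb S$ satisfy $A_x(t)\le\rho-4\lambda$. Then the law of $W_{\hat I}$ is within total variation distance
$$2e^{-\lambda^2/(2t+4\rho)}+2e^{-\lambda/2}$$
of the law of $tx+B_t$.

*Proof.* See Appendix C.

The decoder thus obtains a diffusion sample at any signal-to-noise ratio whose area fits in the budget.

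**Theorem IV.3.** Fix $\alpha,\eta\in(0,1)$. Put $h=\alpha\rho/8$ and $t_{\max}=2\rho/\eta+2h$. For $h\le t\le t_{\max}$, let
$$E_t=\{s: C_\eta(s)\le(1-\alpha)\rho,\ \ t-2h\le t_\eta(s)\le t-h\}.$$
If $\omega$ is small enough in terms of $\alpha$ and $\eta$, the maxout unit with parameters $(t,h/2)$ has a decoder for which
$$\mathbb P\big(S\in E_t,\ |X-\hat X|^2>\eta+\alpha\big)\to0\qquad(\rho\to\infty),$$
uniformly over $N$, $\pi$, $t$ and the instances (3).

*Proof.* See Appendix C.

### C. Success measured by MSE, PSNR and ReRo

The two theorems locate, for every prior, the budget at which success stops being negligible.

**Corollary IV.4.** Fix $0<\alpha<\eta<1$ and a sufficiently small $\omega>0$. As $\rho,N\to\infty$, uniformly in $\pi$,
$$\frac{\alpha(\eta-\alpha)}{18}\,\pi\big(C_{\eta-\alpha}\le(1-\alpha)\rho\big)-o(1)\ \le\ \gamma^*(\eta)\ \le\ \pi\big(C_{\eta+\alpha}\le(1+\alpha)\rho\big)+o(1).$$

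*Proof.* See Appendix D.

The factor on the left pays for guessing $t$. It disappears when records have similar curves. Say that a sequence of instances with $\rho,N\to\infty$ has *limit curve* $M$ if, for $S\sim\pi$ and every $u\ge0$,
$$\frac{A_S(\rho u)}{\rho}\to\frac12\int_0^uM\quad\text{in probability}.$$
Here $M:[0,\infty)\to[0,1]$ is nonincreasing and right-continuous. Put
$$\mathcal C(\eta)=\frac12\int_0^\infty M(u)\,\mathbf 1\{M(u)>\eta\}\,du .$$

**Theorem IV.5.** Suppose that the limit curve exists, and let $0<\eta<1$.

1. If $\mathcal C(\eta')>1$ for some $\eta'>\eta$, then $\gamma^*(\eta)\to0$ for every $\omega>0$.
2. If $\mathcal C(\eta')<1$ for some $0<\eta'<\eta$, then $\gamma^*(\eta)\to1$ for all small $\omega$. The size of the architecture, the decoding time and the number of denoiser calls can all be polynomial in $N$ and $\rho$.

*Proof.* See Appendix D.

This is the precise form of (1). An error $\eta$ corresponds to an MSE of $\eta/N$. For a fixed data range $\Delta_0$, it corresponds to a PSNR of $10\log_{10}(N\Delta_0^2/\eta)$.

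### D. Several training steps

Theorem IV.1 uses only the total budget. It therefore covers whole transcripts, including subsampling and adaptive updates, and it needs no assumption on how observations are matched across steps.

The one requirement is that the mechanism applied to the target does not depend on $O$. This holds for any sequence of models fixed in advance, since the other records' gradients can be handed to the decoder. It can fail if the model learns the prior from other records between steps. The next theorem limits what that can gain.

### E. The width of the risk corridor

**Theorem IV.6.** Fix $0<\eta<\eta'<1$ and $b>0$, and let $\rho\to\infty$.

1. Suppose $b+\eta/\eta'<1$. Then one maxout unit, with $t=2\rho/\eta'$ and independent of the prior, has the following property. For any law of $X$ on $\mathbb S$, suppose some mechanism with budget $(b\rho,\delta)$ permits error at most $\eta$ with probability $\gamma$. Then the unit permits error at most $\eta'$ with probability at least $\gamma-\delta-o(1)$.
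2. Suppose $b+\eta/\eta'>1$ and $\omega$ is small. Then there are priors with $\gamma^*(\eta')\to0$ on which a tailored step (2), with $b\rho$ in place of $\rho$, achieves error at most $\eta$ with probability tending to one.

*Proof.* See Appendix E.

For example, knowing the prior at design time is asymptotically worth at most a factor two in the budget together with 3 dB of PSNR. This pair of constants cannot be improved.

## V. Comparison with Earlier Bounds

**Low-dimensional data.** Let $\pi$ be uniform on the unit sphere of a $k$-dimensional subspace, with $k/\rho\to\kappa\in(0,\infty)$. The limit curve is the Gaussian one, $M(u)=1/(1+u/\kappa)$. Hence $\mathcal C(\eta)=\frac\kappa2\log(1/\eta)$, and the errors compare as follows.

| Attack | Asymptotic error |
|---|---|
| Linear layer, unbiased estimate [1] | $N\sigma^2$ |
| Linear layer, perfect prior | $k\sigma^2/(1+k\sigma^2)$ |
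| Optimal from-scratch architecture, perfect prior | $\exp(-1/(k\sigma^2))$ |

At $k\sigma^2=1/8$, the last two rows differ by 25 dB. The designer does not need to know the subspace. Noise calibrated against a linear layer can therefore be far too small, even if the audit uses a perfect diffusion model.

**Candidate sets.** For $n$ equally likely orthogonal records, the curve stays near one until $t\approx2\log n$ and then drops to zero. The threshold is $\rho\approx\log n$. The identification threshold is thus a special case of the same area formula.

## VI. Discussion & Conclusion

The risk from a from-scratch architecture with a learned prior is governed by the loss curve of the ideal denoiser. Theorem IV.1 also shows how a data holder can enforce this threat model. Dithering the inputs and rotating them at random, after the architecture is fixed, gives the stated bound even if the rotation is later published. We have not studied the effect of this on utility.

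The results have four main limitations:

- They concern unit-norm records, squared error and large budgets. The constants are not optimized for numerical calibration.
- The upper bound needs a positive dither, although it may be arbitrarily small. We do not prove it for $w=0$.
- For priors whose records have very different curves, we determine when success is non-negligible but not its exact probability.
- The polynomial-time attack assumes an exact denoiser, and its degree grows near the threshold.

## Appendix: Proofs

### A. Facts about denoising

Write $L_t$ and $m_t$ for their values at $Y_t=tx+B_t$. Itô's formula gives
$$L_t=-\frac12\int_0^t|x-m_u|^2du+\int_0^t\langle m_u,dB_u\rangle. \tag{5}$$
The map $y\mapsto L_t(y)$ is 1-Lipschitz. With the Gaussian Poincaré inequality, this yields, for $x,x'\in\mathbb S$,
$$\mathbb EL_t=-A_x(t),\qquad \operatorname{Var}L_t\le t,\qquad |A_x(t)-A_{x'}(t)|\le t|x-x'|. \tag{6}$$

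**Lemma A.1.** For $0<h\le t$, the estimate $\hat x=h^{-1}\int_{t-h}^tm_u\,du$ can be simulated from $Y_t$ alone. It satisfies
$$|x-\hat x|^2\le\frac2h\big(A_x(t)-A_x(t-h)\big)+\Xi,\qquad \|\Xi\|_{L^2}\le\frac{6\sqrt t}{h}.$$

*Proof.* Given $Y_t$, the earlier path is a Brownian bridge whose law does not depend on $x$. By convexity, $|x-\hat x|^2\le h^{-1}\int_{t-h}^t|x-m_u|^2du$. Now apply (5) and (6). ∎

**Lemma A.2.** Let $S\sim\pi$ on $\mathbb S$ and $Y_t=tS+B_t$. Let $\hat S$ be a function of $Y_{[0,t]}$ with $|\hat S|\le1$. For $h,\lambda>0$,
$$\mathbb P\Big(L_t-L_{t+h}>\tfrac h2|S-\hat S|^2+2\lambda\Big)\le e^{-\lambda}+e^{-\lambda^2/(2h)}.$$

*Proof.* Given the past, the increment $Y_{t+h}-Y_t$ has density $e^{L_{t+h}-L_t+h/2}$ with respect to $\mathcal N(0,h\,\mathrm{Id})$. The ratio of the corresponding density of $\mathcal N(h\hat S,h\,\mathrm{Id})$ to this one has mean one. Hence, except with probability $e^{-\lambda}$,
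$$L_{t+h}-L_t\ge-\tfrac h2|S-\hat S|^2+\langle\hat S,B_{t+h}-B_t\rangle-\lambda .$$
The inner product is conditionally a centered Gaussian with variance at most $h$. ∎

**Lemma A.3.** Fix $\eta,\alpha,u_1,u_2>0$. As $\rho\to\infty$, uniformly over $N$, priors $\pi$ on $\mathbb S$ and $u_1\rho\le h\le t\le u_2\rho$,
$$\pi\Big\{s:\ t_\eta(s)\le t-h,\ \ A_s(t)-A_s(t-h)>(\eta+\alpha)\tfrac h2\Big\}\to0 .$$

*Proof.* On the sphere, the function $m=m_t(\cdot)$ does not depend on $t$. Its Jacobian $\Sigma$ is the posterior covariance and has trace $1-|m|^2$, so $\Delta m=-2\Sigma m$. For $f=|s-m|^2$ this gives $|\nabla f|\le4$ and $|\Delta f|\le10$. Therefore
$$|e_s'|=\big|\mathbb E[\langle s,\nabla f\rangle+\tfrac12\Delta f]\big|\le9.$$

Let $s$ belong to the set in the lemma. Some multiple $u\le t-h$ of $\alpha/36$ then has $e_s(u)\le\eta+\alpha/4$. Condition on $S=s$. By Markov's inequality, $|s-m_u|^2\le\eta+\alpha/2$ with probability at least $c_1=\alpha/(4\eta+2\alpha)$. By (6), $L_{t-h}-L_t>(\eta+3\alpha/4)h/2$ with probability $1-O(1/\rho)$. So, for large $\rho$, with probability at least $c_1/2$,
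$$L_{t-h}-L_t>\tfrac h2|S-m_u|^2+\alpha h/8\quad\text{for some grid point }u\le t-h .$$
By Lemma A.2 and a union bound, this event has unconditional probability $O(\rho)e^{-\Omega(\rho)}$. ∎

### B. Proof of Theorem IV.1

Let $D=\{s:C_{\eta+\alpha}(s)>(1+\alpha)\varepsilon\}$ and $p=\pi(D)$. Assume $p>0$, and from now on draw $S$ from $\mu=\pi(\cdot\mid D)$. By fixing its seed, we may take the decoder to be deterministic.

Throughout, $K$ denotes constants depending only on $\alpha$ and $w$, and
$$\beta=\varepsilon^{-1/4}+N^{-1/2},\qquad T=4\varepsilon/w^2,\qquad h=\alpha\varepsilon/4.$$

We give the decoder an additional diffusion observation of $S$, and interpolate between the attack and a release that is independent of $S$. A successful attack produces a time window in which the error is small and the budget is not yet exhausted. We show that such windows persist along the interpolation. At the other endpoint, the definition of $D$ excludes them.

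**Step 1: a bounded score.** Let $f_x$ be a jointly measurable $Q$-density of the absolutely continuous part of $\mathcal M(x)$. By Definition II.1,
$$\delta_x:=1-\int\min(f_x,e^\varepsilon)\,dQ\le\delta.$$
Replace the mechanism by the one whose release $R$ has $Q$-density
$$\nu_R(x)=(1-e^{-\varepsilon})\big(\min(f_x(R),e^\varepsilon)+\delta_x\big)+e^{-\varepsilon}\in[e^{-\varepsilon},e^\varepsilon].$$
This changes probabilities by at most $\delta+e^{-\varepsilon}$. Let $\gamma$ be the probability that $|\hat X-OS|^2\le\eta$ under the new mechanism. It suffices to prove $p\gamma\le K\beta$.

Extend $\nu_R$ to $\mathbb R^N\setminus\{0\}$ so that it is constant on rays. Define
$$g_R(\xi)=\mathbb E_Z\,\nu_R(\xi+wZ/\sqrt N),\qquad u_R(\xi)=N^{-1/2}\nabla\log g_R(\xi).$$
The function $g_R$ takes values in $[e^{-\varepsilon},e^\varepsilon]$ and has bounded derivatives of every order.

If $R$ is generated from the input $\xi+wZ/\sqrt N$, then
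$$u_R(\xi)=w^{-1}\mathbb E[Z\mid\xi,R],\qquad \langle u_R(\xi),\xi\rangle=N^{-1/2}\,\mathbb E[N-|Z|^2\mid\xi,R].$$
The second identity follows by differentiating $g_R(r\xi)=\mathbb E\,\nu_R(\xi+wZ/(r\sqrt N))$ at $r=1$.

The conditional law of $Z$ has density at most $e^{2\varepsilon}$ with respect to the standard Gaussian. The squared norm of its mean is at most twice its relative entropy. Using also $\operatorname{Var}|Z|^2=2N$, we get
$$|u_R(\xi)|^2\le T,\qquad \mathbb E\big[\langle u_R(\xi),\xi\rangle^2\mid\xi\big]\le2. \tag{7}$$

**Step 2: the interpolation.** For $a\in[0,1]$, take $S$, $O$, $B$ and
$$c=\sqrt{a/N}\,|Z'|,\qquad V\sim\mathcal N\big(0,(1-a)\mathrm{Id}/N\big)$$
to be independent. Put $\xi=cOS+V$, which has law $\mathcal N(0,\mathrm{Id}/N)$ for every $a$. Draw $R$ with $Q$-density $g_R(\xi)$.

Let $Y_t=tS+B_t$, let $\mathcal G_t$ be generated by $(R,c,O,V,Y_{[0,t]})$, and put
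$$\Theta_t=\log\int e^{\langle Y_t,s\rangle-t}\,g_R(cOs+V)\,\mu(ds).$$
The law of $S$ given $\mathcal G_t$ is proportional to the integrand. A bar denotes expectation given $\mathcal G_t$. Let $\Sigma_t$ be the conditional covariance of $S$, and let $v_t=\operatorname{tr}\Sigma_t=1-|\bar S_t|^2$.

The innovation $\tilde B_t=Y_t-\int_0^t\bar S_u\,du$ is a $\mathcal G_t$-Brownian motion. Itô's formula gives
$$d\bar S_t=\Sigma_t\,d\tilde B_t,\qquad d\Theta_t=-\tfrac12v_t\,dt+\langle\bar S_t,d\tilde B_t\rangle .$$
With $\hat\Theta_t=\Theta_0-\frac12\int_0^tv_u\,du$, it follows that
$$\int_0^\infty\mathbb E\|\Sigma_t\|_F^2\,dt\le1,\qquad \mathbb E(\Theta_t-\hat\Theta_t)^2\le t. \tag{8}$$

Fix a smooth nonincreasing function $\chi$ that equals one on $(-\infty,\frac12]$ and zero on $[1,\infty)$. Define
$$\psi(x_1,x_2)=\chi\Big(\frac{2(x_1-x_2)/h-\eta}{\alpha}\Big)\,\chi\Big(\frac{-x_2}{\alpha\varepsilon}\Big).$$
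Then $0\le\psi\le1$, and the partial derivatives satisfy
$$\psi_1\le0,\qquad|\psi_i|\le K/\varepsilon,\qquad|\psi_{ij}|\le K/\varepsilon^2. \tag{9}$$
Let $\tau$ be an independent exponential time with mean $T$, and set
$$H(a)=\mathbb E\,\psi(\Theta_\tau,\Theta_{\tau+h}).$$

**Step 3: differentiating $H$.** Write $H(a)=\mathbb E_0F$, where
$$F=g_R(cOS+V)\,\psi(\Theta_\tau,\Theta_{\tau+h})$$
and, under $\mathbb E_0$, the release $R\sim Q$ is independent of everything else. Only the laws of $c$ and $V$ depend on $a$. In particular, $H$ is continuous on $[0,1]$.

For $i<j$, let $E_{ij}$ be the antisymmetric matrix with entries $1$ at $(i,j)$ and $-1$ at $(j,i)$. Let $D_{ij}$ be the derivative at $r=0$ along $O\mapsto Oe^{rE_{ij}}$. For $0<a<1$, the heat equation gives
$$H'(a)=\frac1{2N}\mathbb E_0\,\mathcal DF,\qquad \mathcal D=\partial_c^2+\frac{N-1}c\,\partial_c+\frac1{c^2}\sum_{i<j}D_{ij}^2-\Delta_V .$$
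The terms $D_{ij}^2F$ may be included because their Haar averages vanish. All terms are integrable, since $N\ge3$.

By the polar form of the Laplacian, $\mathcal D\,g_R(cOs+V)=0$ for every unit vector $s$. Hence $\mathcal De^{\Theta_t}=0$, and so $\mathcal D\Theta_t=-\Gamma(\Theta_t,\Theta_t)$, where
$$\Gamma(f,f')=\partial_cf\,\partial_cf'+c^{-2}\sum_{i<j}D_{ij}f\,D_{ij}f'-\langle\nabla_Vf,\nabla_Vf'\rangle .$$
Write $g=g_R(\xi)$ and $(\Theta^1,\Theta^2)=(\Theta_\tau,\Theta_{\tau+h})$. The chain rule gives
$$\frac{\mathcal DF}{g}=\sum_i\psi_i\big[2\Gamma(\log g,\Theta^i)-\Gamma(\Theta^i,\Theta^i)\big]+\sum_{i,j}\psi_{ij}\,\Gamma(\Theta^i,\Theta^j).$$

Put
$$U=O^{\mathsf T}u_R(\xi),\qquad \ell=\langle U,S\rangle,\qquad J=(\ell,\ U\wedge S),$$
where $U\wedge S=(U_iS_j-U_jS_i)_{i<j}$. Then $|J|^2=|U|^2\le T$.

The derivatives $(\partial_c,c^{-1}D_{ij})$ of $\log g$ form the vector $\sqrt NJ$, and its $V$-gradient is $\sqrt N\,OU$. The corresponding derivatives of $\Theta_t$ are $\sqrt N\bar J_t$ and $\sqrt N\,O\bar U_t$. By (9), therefore,
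$$H'(a)\le\tfrac12\mathbb E\big[\psi_1\kappa_\tau+\psi_2\kappa_{\tau+h}\big]+K/\varepsilon, \tag{10}$$
where
$$\kappa_t=2\langle J,\bar J_t\rangle-|\bar J_t|^2-2\langle U,\bar U_t\rangle+|\bar U_t|^2,\qquad|\kappa_t|\le6T.$$

**Step 4: the derivative as an explained variance.** Fix $t$ and omit its subscript. Put
$$U^\circ=U-\bar U,\qquad S^\circ=S-\bar S,\qquad z=-\mathbb E[\langle U^\circ,S^\circ\rangle\mid\mathcal G_t].$$
Cauchy–Schwarz gives $z^2\le Tv$. With the convention $0/0=0$, define
$$k_t=|U|^2-\Big|U^\circ+\frac zv\,S^\circ\Big|^2,\qquad \bar k_t=\mathbb E[k_t\mid\mathcal G_t].$$

The subtracted term is a squared least-squares residual. Its conditional mean is the minimum of $\mathbb E[|U+\theta S-b|^2\mid\mathcal G_t]$ over scalars $\theta$ and vectors $b$. The coefficients chosen at time $t$ remain available at every later time. Hence
$$0\le\bar k_t\le T,\qquad \mathbb E[k_t\mid\mathcal G_{t'}]\le\bar k_{t'}\quad(t\le t'). \tag{11}$$
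In particular, $\bar k$ is a submartingale.

We claim that
$$\mathbb E|\kappa_t+v_tk_t|\le K\varepsilon\beta\qquad\text{at }t=\tau\text{ and at }t=\tau+h. \tag{12}$$

We first identify two small quantities. Let $\zeta_t=\|\Sigma_t\|_{\rm op}^{1/2}$. Both random times have density at most $1/T$, so (8) gives $\mathbb E\zeta\le T^{-1/4}$ at either time.

Next, given $\xi$, the vector $OS$ is independent of $R$, and its law is invariant under orthogonal maps fixing $\xi$. Split $u_R(\xi)$ into components parallel and orthogonal to $\xi$. By (7),
$$\mathbb E\ell^2\le2\,\mathbb E|\xi|^{-2}+\frac T{N-1}\le6+\frac T{N-1}.$$

Write $\simeq$ for equality up to a term whose $L^1$ norm is at most a universal constant times $T\,\mathbb E\zeta+\sqrt T\,\mathbb E|\ell|$. This quantity is at most $K\varepsilon\beta$.

For a $\mathcal G_t$-measurable vector $b$, we have $\mathbb E[|\langle b,S^\circ\rangle|\mid\mathcal G_t]\le|b|\zeta$. Also,
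$$\|\operatorname{Cov}(U,S\mid\mathcal G_t)\|_F^2\le\zeta^2\sum_i\operatorname{Var}(U_i\mid\mathcal G_t)\le T\zeta^2 .$$
In $\kappa$ we may thus replace $J$ by $(0,U\wedge S)$ and $\bar J$ by $(0,\bar U\wedge\bar S)$. Put $r=\langle\bar U,\bar S\rangle$ and $d=2\langle U,\bar U\rangle-|\bar U|^2$. Then
$$
\begin{aligned}
\kappa&\simeq2\langle U,\bar U\rangle\langle S,\bar S\rangle-2\langle U,\bar S\rangle\langle\bar U,S\rangle-|\bar U|^2|\bar S|^2+r^2-d\\
&\simeq-vd-2r\langle U,\bar S\rangle+r^2 .
\end{aligned}
$$

On the other hand,
$$vk=vd-2z\langle U^\circ,S^\circ\rangle-\frac{z^2}v\,|S^\circ|^2 .$$
Substitute the exact identities
$$\langle U^\circ,S^\circ\rangle=\ell-\langle U,\bar S\rangle-\langle\bar U,S^\circ\rangle,\qquad |S^\circ|^2=v-2\langle\bar S,S^\circ\rangle,\qquad z=r-\bar\ell .$$
Since $z^2/v\le T$, we obtain $vk\simeq vd+2r\langle U,\bar S\rangle-r^2$. This proves (12).

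**Step 5: monotonicity.** Let $\Psi_t=\psi(\hat\Theta_t,\hat\Theta_{t+h})$, and write $\hat\psi_i$ for the partial derivatives at this point. Then
$$\dot\Psi_t=-\tfrac12\big(\hat\psi_1v_t+\hat\psi_2v_{t+h}\big).$$
By (8) and (9), replacing $\psi_i$ by $\hat\psi_i$ in (10) costs at most $K\varepsilon^{-1/2}$. Applying (12) and then (11) gives
$$H'(a)\le-\tfrac12\mathbb E\big[\hat\psi_1v_\tau k_\tau+\hat\psi_2v_{\tau+h}k_{\tau+h}\big]+K\beta\le\mathbb E\big[\bar k_{\tau+h}\dot\Psi_\tau\big]+K\beta .$$
The second inequality holds because, given $\tau=t$, both coefficients are $\mathcal G_{t+h}$-measurable and $-\hat\psi_1v_t\ge0$.

Put $\Phi_t=T^{-1}e^{-t/T}\Psi_t$. This is nonnegative and $\mathcal G_{t+h}$-measurable. Since $\bar k$ is a nonnegative submartingale, for every $u>0$,
$$\mathbb E\int_u^\infty\bar k_{t+h}(\Phi_t-\Phi_{t-u})\,dt\le\mathbb E\int_0^\infty\Phi_t(\bar k_{t+h}-\bar k_{t+u+h})\,dt\le0 .$$
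Divide by $u$ and let $u\downarrow0$. Dominated convergence gives $\mathbb E\int_0^\infty\bar k_{t+h}\dot\Phi_t\,dt\le0$. Using $\bar k\le T$,
$$\mathbb E\big[\bar k_{\tau+h}\dot\Psi_\tau\big]=\mathbb E\int_0^\infty\bar k_{t+h}\Big(\dot\Phi_t+\frac{\Phi_t}T\Big)dt\le\mathbb E\Psi_\tau\le H(a)+K\beta .$$
Thus $H'\le H+K\beta$, and so
$$H(1)\le e\,H(0)+K\beta. \tag{13}$$

**Step 6: the endpoint $a=1$.** Here $V=0$, and $(S,O,R)$ has the same law as in the attack, by (4). The estimate $\hat S=O^{\mathsf T}\hat X$ is $\mathcal G_0$-measurable.

Fix $t\le h$. Apply Lemma A.2 conditionally on $\mathcal G_0$, with $\lambda=\alpha h/8$. Outside an event of probability $K/\varepsilon$, success of the attack implies
$$\Theta_t-\Theta_{t+h}\le(\eta+\alpha/2)h/2 .$$

Moreover, $e^{\Theta_u+u/2}$ is the likelihood ratio of the observations in $\mathcal G_u$ against the law under which $R\sim Q$, a standard Brownian motion $Y$, and $(c,O,V)$ are independent. Its reciprocal has mean one. Hence $\Theta_{t+h}\ge-2h=-\alpha\varepsilon/2$, except with probability $e^{-h}$.

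When both inequalities hold, $\psi=1$. Therefore
$$H(1)\ge\big(1-e^{-h/T}\big)(\gamma-K/\varepsilon),\qquad h/T=\alpha w^2/16. \tag{14}$$

**Step 7: the endpoint $a=0$.** Here $c=0$. With $L_t$ computed for the original prior $\pi$,
$$\Theta_t=\Theta_0+L_t+\log\frac{\pi(D\mid Y_t)}p,\qquad\Theta_0\le\varepsilon .$$
The last term is at most $\log(1/p)$. It is a log-likelihood ratio evaluated under its numerator, so its negative part has mean at most one. By (6),
$$\mathbb E\big|\Theta_t-\Theta_0+A_S(t)\big|\le\sqrt t+1+\log(1/p).$$

For every $s\in D$ and $t\ge0$,
$$\psi\big(\Theta_0-A_s(t),\ \Theta_0-A_s(t+h)\big)=0 .$$
Indeed, if $A_s(t+h)>(1+\alpha)\varepsilon$, the second factor of $\psi$ vanishes. Otherwise $t+h<t_{\eta+\alpha}(s)$, so $e_s>\eta+\alpha$ on $[t,t+h]$ and the first factor vanishes.

By (9), it follows that
$$H(0)\le K\varepsilon^{-1}\big(\sqrt\varepsilon+\log(1/p)\big).$$
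Combining this with (13), (14) and $p\log(1/p)\le1$ gives $p\gamma\le K\beta$. ∎

### C. Proofs for the maxout attack

**Proof of Proposition IV.2.** Put $l_i=e^{\langle W_i,x\rangle-t/2}$. By the Gumbel-max identity, the winning index $I$ equals $i$ with probability $l_i/\sum_jl_j$, given the weights.

Compare this with the planted law in which $I$ is uniform, $W_I\sim\mathcal N(tx,t\,\mathrm{Id})$, and the other weights keep their original law. The total variation distance between the two laws of $(I,W)$ is $\mathbb E(1-\frac1n\sum_il_i)_+$.

Replace $l_i$ by $l_i\mathbf 1\{l_i\le e^{t/2+\lambda}\}$. This lowers its mean by at most $e^{-\lambda^2/(2t)}$, and the resulting average has variance at most $e^{-\lambda}$. The distance is therefore at most $e^{-\lambda^2/(2t)}+e^{-\lambda/2}$.

Under the planted law, give index $i$ the score
$$L_t(W_i)+t/2+2\rho G_i-\rho.$$
For $i\ne I$, the exponential of the score has mean one. So some wrong index scores at least $t/2+3\lambda$ with probability at most $e^{-\lambda}$.

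The score of $I$ has mean $t/2+\rho-A_x(t)\ge t/2+4\lambda$. It is a $\sqrt{t+2\rho}$-Lipschitz function of a standard Gaussian vector. It therefore falls below $t/2+3\lambda$ with probability at most $e^{-\lambda^2/(2t+4\rho)}$. Adding these errors proves the claim. ∎

**Proof of Theorem IV.3.** The decoder knows $O$, so we may take $O=\mathrm{Id}$. Let $\omega\le\alpha h/(16t_{\max})$, a bound that does not depend on $\rho$.

Let $s\in E_t$ and $|x-s|\le\omega$. Since $e_s\le4$, (6) gives
$$A_x(t)\le(1-\alpha)\rho+4h+t_{\max}\omega\le\rho-2h.$$
By Proposition IV.2, the decoder obtains $tx+B_t$ up to total variation $o(1)$.

By Lemma A.3 and (6), for all $s\in E_t$ outside a set of $\pi$-measure $o(1)$,
$$\frac2h\big(A_x(t)-A_x(t-h)\big)\le\eta+\frac\alpha2+\frac{4t_{\max}\omega}h\le\eta+\frac{3\alpha}4 .$$
Lemma A.1 completes the proof. ∎

### D. Proofs of the minimax statements

**Proof of Corollary IV.4.** For the upper bound, take $\omega\le\alpha/6$ and use (4) with $w=\omega/4$. Reset $S'$ to $S$ whenever $|S'-S|>\omega$, which changes probabilities by $O(1/N)$. Then $|X-\hat X|^2\le\eta$ implies $|OS-\hat X|^2\le\eta+\alpha/2$.

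Apply Theorem IV.1 to the Bayes decoder, with threshold $\eta+\alpha/2$, slack $\alpha/2$ and $\varepsilon=\rho+\rho^{3/4}$. The infimum over $O$ is at most the Haar average, which gives the upper bound.

For the lower bound, note that $C_\eta(s)\le\rho$ implies $t_\eta(s)\le2\rho/\eta$. The sets $E_h,E_{2h},\dots$ of Theorem IV.3 therefore cover $\{C_\eta\le(1-\alpha)\rho\}$. There are at most $t_{\max}/h\le18/(\alpha\eta)$ of them. Choose one at random, and apply this argument with $\eta-\alpha$ in place of $\eta$. ∎

**Proof of Theorem IV.5, part 1.** Choose $u_1<u_2$ and a small $\alpha>0$ such that
$$M(u_2)>\eta'>\eta+2\alpha,\qquad \tfrac12\int_0^{u_1}M>1+\alpha .$$
With probability tending to one, the average of $e_S$ over $[\rho u_1,\rho u_2]$ exceeds $\eta+2\alpha$. Lemma A.3 then gives $t_{\eta+\alpha}(S)>\rho u_1$, and hence $C_{\eta+\alpha}(S)>(1+\alpha)\rho$, with probability tending to one. Apply Corollary IV.4. The conclusion extends to all $\omega$, because $\gamma^*$ is nonincreasing in $\omega$. ∎

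**Proof of Theorem IV.5, part 2.** Let $u_*=\inf\{u:M(u)\le\eta'\}$, which is at most $2/\eta'$. For a small $\beta\in(0,1)$, put
$$q=\lceil u_*/\beta\rceil+1,\qquad h=\beta\rho,\qquad d_0=1,\qquad d_j=M((j-1)\beta)+\beta\quad(1\le j\le q).$$
Monotonicity of $M$ gives $\frac\beta2\sum_{j<q}(d_j+\beta)\le\mathcal C(\eta')+O(\beta)$. Fix $\beta$ so that this sum is at most one and $d_q\le\eta$.

For large $\rho$, choose $\Delta$ between $1024\beta^{-2}\log\rho$ and twice that value, with $h/\Delta$ an integer. For each stage $j=0,\dots,q-1$, use $h/\Delta$ independent maxout units with parameters $(\Delta,\beta\Delta/8)$. Multiply each unit of stage $j$ by $\sqrt{\rho_j/\rho}$, where $\rho_j=\Delta(d_j+\beta)/2$, and add all the losses.

The total gradient has norm at most one. After rescaling, each unit of stage $j$ is observed as in (2) with $\rho_j$ in place of $\rho$. There are $O(\rho)$ units, each of width $\rho^{O(1)}$.

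The decoder starts from $\hat x_0=0$ and proceeds by stages:

1. It decodes every unit of stage $j$ using the point mass at $\hat x_j$ as its prior.
2. It treats the outputs as increments of $Y$ on $[jh,(j+1)h]$ and joins them by Brownian bridges.
3. It computes $\hat x_{j+1}$ as in Lemma A.1, using the denoiser of the rotated prior. The integral is replaced by an average over $\lceil\rho\rceil$ random times, at a cost of $O(\rho^{-1/2})$ in $L^2$.

For a point mass at $\hat x_j$, the area is $\Delta|X-\hat x_j|^2/2$. If $|X-\hat x_j|^2\le d_j$, Proposition IV.2 shows that each decoded increment is within total variation $4\rho^{-2}$ of an independent $\mathcal N(\Delta X,\Delta\,\mathrm{Id})$ vector. We can therefore couple the decoder with an ideal one that receives exact increments. The coupling lasts until the ideal decoder first violates one of these inequalities, except with probability $O(1/\rho)$.

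For the ideal decoder, Lemma A.1, (6) and the definition of $M$ give
$$|X-\hat x_j|^2\le M((j-1)\beta)+4q\omega+o_{\mathbb P}(1)\qquad(1\le j\le q).$$
If $\omega<\beta/(4q)$, all these errors are at most $d_j$ with probability tending to one. In particular, $|X-\hat x_q|^2\le\eta$. ∎

### E. Proof of Theorem IV.6

**Part 1.** Put $2\alpha=1-b-\eta/\eta'$, and use the unit with $t=2\rho/\eta'$ and $\lambda=\alpha\rho/4$. Let $Q'$ be the law of the tailored decoder's output when its input is drawn from $Q$. Define
$$E=\big\{x:\ Q'\{s:|s-x|^2\le\eta\}\ge e^{-(b+\alpha)\rho}\big\}.$$
For $x\notin E$, the tailored attack succeeds with probability at most $e^{-\alpha\rho}+\delta$. Hence $\mathbb P(X\in E)\ge\gamma-\delta-e^{-\alpha\rho}$.

Decode the unit with $Q'$ as the prior. For this prior,
$$L_t(tx+B_t)=\log\int e^{-t|x-s|^2/2+\langle B_t,s\rangle}\,Q'(ds).$$
For $x\in E$, restrict the integral to $|s-x|^2\le\eta$ and apply Jensen's inequality. This gives
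$$A_x(t)\le(b+\alpha)\rho+t\eta/2=(1-\alpha)\rho .$$
Proposition IV.2 and Lemma A.1, with $h=t$, now give error at most $(1-\alpha)\eta'+o_{\mathbb P}(1)$, uniformly over $x\in E$.

**Part 2.** Choose $0<\eta_0<\eta$, $\eta'<\eta_1<1$ and $0<b_0<b$ with $b_0+\eta_0/\eta_1>1$. In a sufficiently large dimension, take orthonormal vectors $f_0,f_i,f'_j$, and let
$$S=\sqrt{1-\eta_1}\,f_0+\sqrt{\eta_1-\eta_0}\,f_I+\sqrt{\eta_0}\,f'_{I'} .$$
Here $I$ and $I'$ are independent and uniform on $\lceil e^{b_0\rho}\rceil$ and $\lceil e^{\rho^2}\rceil$ values.

We use the threshold for orthogonal signals. Suppose a one-hot vector of length $n$ is observed with signal-to-noise ratio $2\theta\rho$. If $\theta>\lim\rho^{-1}\log n$, a union bound shows that its index is recovered with probability tending to one. If $\theta<\lim\rho^{-1}\log n$, the budget of (2) shows that every guess succeeds with probability tending to zero.

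In the latter case the posterior mean also tends to zero, since its expected squared norm is the probability that a posterior sample is correct.

By symmetry, all records have the same denoising curve. The limit curve therefore equals $\eta_1$ for $u<2b_0/(\eta_1-\eta_0)$ and $\eta_0$ afterwards. At every level strictly between $\eta'$ and $\eta_1$,
$$\mathcal C=\frac{b_0\eta_1}{\eta_1-\eta_0}>1 .$$
Theorem IV.5 gives $\gamma^*(\eta')\to0$.

A tailored architecture outputs the one-hot vector of $\arg\max_{i\ge1}\langle x,Of_i\rangle$, which equals $I$ when $\omega$ is small. Since $b>b_0$, the decoder recovers $I$ with probability tending to one. It returns $O$ applied to the first two terms of $S$. The error is at most $(\sqrt{\eta_0}+\omega)^2\le\eta$. ∎
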